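# The cost of sequential imputation under a Dirichlet process mixture alternative to normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokdar and Martin test normality against a Dirichlet process mixture and compute the Bayes factor by sequential imputation. We determine how many draws this takes and how much resampling can save. Fix the dimension $p\ge2$ and the precision $\alpha$, put $\kappa=\alpha(p+1)(p+2)/16$, and let $n\to\infty$ with data drawn from the alternative model. When location and scale are given, the number of draws needed for vanishing relative error is $\exp\{(\kappa+o(1))\log^2n\}$. This cutoff is unaffected by Rao–Blackwellization, and it equals the cutoff for simply averaging the likelihood over the prior. Resampling, with cluster parameters integrated out, lowers $\kappa$ to $\kappa/3$. No properly weighted one-pass scheme that leaves past labels unchanged does better. For $p=1$ we obtain the order $\log^2n$ of the exponent, but not the constants. With location and scale unknown, no importance density for them lowers the cutoff of sequential imputation. The default density, with the recommended base measure and $\alpha\ge1$, fails with $\exp\{o(n/\log^2n)\}$ draws even when the data are normal.

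## 1 Introduction

A Bayesian goodness-of-fit test needs an alternative model and a way to compute its marginal likelihood. Tokdar and Martin (2011) supply both for testing normality in $\mathbb R^p$. Their alternative is a Dirichlet process mixture that meets the embedding and predictive matching requirements of Berger and Guglielmi (2001). Their algorithm extends the sequential imputation of Kong, Liu and Wong (1994) and Liu (1996) with an importance density for location and scale, and with a Rao–Blackwellization of the cluster covariances. They caution that it may scale poorly, and they ask whether sequential Monte Carlo (e.g., Griffin, 2017) could be more efficient. This paper finds the limits of each of these devices.

Sequential imputation has been refined by MacEachern, Clyde and Liu (1999), and it is a step in the method of Basu and Chib (2003). With resampling it leads to the particle filters of Fearnhead (2004) and Carvalho et al. (2010). That such samplers deteriorate as $n$ grows is well recognized; see Chopin et al. (2010) and the experiments of Hairault, Robert and Rousseau (2022). Rigorous lower bounds for sequential importance sampling exist in other problems, such as counting contingency tables (Bezáková et al., 2012). We know of no published determination of the number of draws needed for a Dirichlet mixture of normals.

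Chatterjee and Diaconis (2018) show that the cost of importance sampling is governed by the typical size of a log likelihood ratio. In our problem this ratio reduces to the information that the data and some of their cluster labels carry about the mixing measure. For regular parametric models such information is given by Clarke and Barron (1990). For Dirichlet mixtures, prior mass estimates like those of Ghosal and van der Vaart (2001) bound it above by a power of $\log n$. Ascolani (2026) identifies $n^{-1/2}$ as the weight below which the prior dominates, when the truth is a finite location mixture. We need matching upper and lower bounds when the truth is an infinite location-scale mixture, and Section 2 gives them for $p\ge2$.

Section 3 contains the computational results, for fixed $p$ and $\alpha$ and data drawn from the alternative. Section 3.1 shows that, for $p\ge2$ and to first order in the exponent, sequential imputation is no better than sampling from the prior. Section 3.2 shows that resampling with exactly integrated cluster parameters takes the cube root of this cost, and that this is optimal among one-pass schemes that never revise a label. Both sections treat location and scale as known. Section 3.3 turns to the complete estimator of Tokdar and Martin, and also covers its default tuning under the null hypothesis. The longer proofs are in Appendix A.

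## 2 Information in a Dirichlet mixture of normals

### 2.1 Formalization of the computing problem

Fix $p\ge1$, $\alpha>0$ and $\omega_1,\omega_2>(p-1)/2$. Let $\Psi$ be the law of $\theta=(U,V)$, where $V$ has the matrix beta density proportional to
$$(\det v)^{\omega_1-(p+1)/2}\{\det(I_p-v)\}^{\omega_2-(p+1)/2},\qquad 0<v<I_p,$$
and $U\mid V\sim\mathsf N(0,I_p-V)$. Write $\phi_\theta$ for the $\mathsf N(U,V)$ density. Let $\beta_h\sim\mathsf{Be}(1,\alpha)$ and $\theta_h\sim\Psi$, $h\ge1$, be independent, and put
$$G=(\beta_h,\theta_h)_{h\ge1},\qquad r_h=\prod_{j\le h}(1-\beta_j),\qquad q_h=\beta_hr_{h-1},\qquad f_G=\sum_hq_h\phi_{\theta_h}.$$
Given $G$, draw independent pairs $(H_i,X_i)$ with $\mathsf P(H_i=h\mid G)=q_h$ and $X_i\sim\phi_{\theta_{H_i}}$. Let $S_1,S_2,\dots$ be the labels $H_i$ renumbered in order of first appearance. This is the alternative of Tokdar and Martin at location $\mu=0$ and scale $\sigma=I_p$. By their embedding theorem, each $X_i$ is marginally $\mathsf N(0,I_p)$.

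We write $\mathsf P$ for the joint law and $\mathsf p$ for any density or mass function derived from it. Throughout,
$$L=\log n,\qquad d=\tfrac12(p+1)(p+2),\qquad \kappa=\alpha d/8 .$$
Here $d$ is the number of parameters of one component, including its weight.

The quantity to be computed is $Z=\mathsf p(X_{1:n})$. An estimator $\hat Z$ that uses $M=M_n$ draws or particles *succeeds* if $\hat Z/Z\to1$ and *fails* if $\hat Z/Z\to0$. Both limits are in probability, over the data and the simulation. The estimator has *cutoff* $c$ if, for each $\varepsilon>0$, it fails when $\log M\le(c-\varepsilon)L^2$ and succeeds when $\log M\ge(c+\varepsilon)L^2$.

### 2.2 What the data and the labels reveal

For $0\le m\le\ell$, the information about $G$ in $\ell$ observations, of which the first $m$ are labeled, is
$$A(m,\ell)=\log\frac{\mathsf p(X_{1:\ell},H_{1:m}\mid G)}{\mathsf p(X_{1:\ell},H_{1:m})}.$$
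Put $a(0,0)=0$ and otherwise
$$a(m,\ell)=\kappa\bigl[(\log\ell)^2+\{\log_+(m^2/\ell)\}^2\bigr].$$

**Theorem 1.** *If $p\ge2$, then $A(m,\ell)=a(m,\ell)+o_{\mathsf P}(L^2)$ uniformly in $0\le m\le\ell\le n$.*

*If $p=1$, this holds with "$\le$" in place of "$=$", and with equality when $m=\ell$. Moreover, there is $c_0>0$ such that $\mathsf P\{A(0,n)\ge c_0L^2\}\to1$.*

The formula has a simple informal explanation. The $h$th weight is about $e^{-h/\alpha}$. A component of weight $q$ is located to accuracy $(mq)^{-1/2}$ by $m$ labeled observations. Without labels it is hidden under the larger components, and $\ell$ observations locate it only to accuracy $(\ell q^2)^{-1/2}$. Taking the better accuracy for each component and summing logarithms gives $a(m,\ell)$. The main work in the proof is to show that, when $p\ge2$, confounding among the components costs only $o(L^2)$.

A sequential sampler must choose labels before it has seen all the data. The effect of later observations on a label vector $s$ of length $m\le\ell\le\ell'$ is measured by
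$$\Gamma_{\ell,\ell'}(s)=\frac{\mathsf P(S_{1:m}=s\mid X_{1:\ell'})}{\mathsf P(S_{1:m}=s\mid X_{1:\ell})}.$$

**Lemma 2.** *Uniformly in $m\le\ell\le\ell'\le n$,*
$$\log\Gamma_{\ell,\ell'}(S_{1:m})=\{A(m,\ell)-A(0,\ell)\}-\{A(m,\ell')-A(0,\ell')\}+O_{\mathsf P}(L\log L).$$

*Proof.* We have $\mathsf p(H_{1:m}\mid X_{1:\ell})=\mathsf p(H_{1:m}\mid X_{1:m},G)\,e^{A(0,\ell)-A(m,\ell)}$. So the identity is exact with $H$ in place of $S$, and it remains to bound $\mathsf p(H_{1:m}\mid S_{1:m},X_{1:\ell})$ from below. For $k=\lceil CL\rceil$ with $C$ large,
$$\mathsf P\Bigl(\max_{i\le n}H_i>k\Bigr)\le n\{\alpha/(1+\alpha)\}^k\le n^{-\alpha-1}.\tag{1}$$
At most $k^k$ vectors $H_{1:m}$ with entries at most $k$ are compatible with a given $S_{1:m}$. Hence the probability that all labels are at most $k$ and $\mathsf p(H_{1:m}\mid S_{1:m},X_{1:\ell})<k^{-k}n^{-3}$ is at most $n^{-3}$. Take a union bound over $(m,\ell)$. ∎

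For $p\ge2$ we conclude that, uniformly in $1\le m\le\ell\le n$,
$$\log\Gamma_{\ell,n}(S_{1:m})=\kappa\bigl[\{\log_+(m^2/\ell)\}^2-\{\log_+(m^2/n)\}^2\bigr]+o_{\mathsf P}(L^2).\tag{2}$$

## 3 Limits on Bayes factor computation

### 3.1 Sequential imputation versus sampling from the prior

In the sampler of Tokdar and Martin, each cluster has a row of $R$ candidate covariances drawn from the matrix beta law. Its actual covariance is a uniformly chosen candidate, and this choice is integrated out. One draw consists of the array $V^\star$ of candidates, followed by labels generated in turn from $\mathsf p(s_i\mid X_{1:i},s_{1:i-1},V^\star)$. Its weight is
$$w=\prod_{i=1}^n\mathsf p(X_i\mid X_{1:i-1},s_{1:i-1},V^\star),\tag{3}$$
and $\hat Z$ is the average of $M$ independent weights. We let $R$ depend on $n$ in any way. We also allow $R=\infty$, meaning that the covariances are integrated out exactly.

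For comparison, *prior sampling* averages $\prod_if_{G'}(X_i)$ over $M$ independent draws $G'$ from the prior.

**Theorem 3.** *If $p\ge2$, then sequential imputation with any $R$ and prior sampling both have cutoff $\kappa$. If $p=1$, then for each $\varepsilon>0$ both fail when $\log M\le(c_0-\varepsilon)L^2$ and succeed when $\log M\ge(\kappa+\varepsilon)L^2$.*

*Proof.* We use the truncation argument of Chatterjee and Diaconis (2018). For either sampler, let $W$ be the weight divided by $Z$. It is the density of the posterior law of the simulated variables relative to their proposal law. Let $W^\circ$ be its value at the latent variables that generated the data. Given the data, these variables form a posterior draw.

Fix $K>0$. A proposal draw has $W>K$ with probability at most $1/K$. The variable $W1\{W\le K\}$ has overall mean $\mathsf P(W^\circ\le K)$, and its variance given the data is at most $K$. Therefore, for $t>0$,
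$$\mathsf P(\hat Z/Z>t)\le\frac MK+\frac{\mathsf P(W^\circ\le K)}t,\qquad \mathsf E|\hat Z/Z-1|\le\sqrt{K/M}+2\,\mathsf P(W^\circ>K).\tag{4}$$
For prior sampling, $\log W^\circ=A(0,n)$. For sequential imputation, Lemma 7 in Appendix A gives $\log W^\circ=A(0,n)+O_{\mathsf P}(L\log L)$. Now apply Theorem 1 with $\log K=(\kappa\pm\varepsilon/2)L^2$, or with $\log K=(c_0-\varepsilon/2)L^2$ for failure when $p=1$. ∎

### 3.2 Resampling and look-ahead

Resampling discards poor label histories early. To bound what any such device can achieve, we define a class of algorithms by what they store.

Let $1\le\tau<2$. A *one-pass scheme with $M$ particles and horizon $\tau$* uses a random seed, independent of the data, to produce two things.

1. For each $m\le n$, a list $\mathcal L_m$ of at most $M$ label vectors of length $m$. This list depends only on the seed and the first $\min(n,\lceil m^\tau\rceil)$ observations.
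2. Weights $\hat\gamma(s)\ge0$ on label vectors of length $n$, which vanish unless $s_{1:m}\in\mathcal L_m$ for every $m$. They must be properly weighted, in the weak sense that $\mathsf E\{\hat\gamma(s)\mid X_{1:n}\}\le\mathsf p(X_{1:n},s)$ for each $s$.

The estimate is $\hat Z=\sum_s\hat\gamma(s)$.

With $\tau=1$ this class contains particle filters with any nonanticipating proposal and any unbiased resampling rule. They may refresh the cluster parameters as often as they like. It also contains deterministic beam searches that sum $\mathsf p(X_{1:n},s)$ over their final list. Taking $\tau>1$ permits look-ahead (Lin, Chen and Liu, 2013) over a very long window. Moves that relabel past observations are excluded.

**Theorem 4.** *If $p\ge2$ and $\varepsilon>0$, every one-pass scheme with horizon $\tau$ fails when*
$$\log M\le\Bigl\{\kappa\,\frac{(2-\tau)^2}{\tau(4-\tau)}-\varepsilon\Bigr\}L^2 .$$
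*For $\tau=1$ the leading constant is $\kappa/3$. If $p=1$, there is $c_1>0$ such that every one-pass scheme with horizon $1$ fails when $\log M\le c_1L^2$.*

*Proof.* Suppose $\mathcal L_m$ depends only on $X_{1:\ell}$ and the seed. Given these, $\Gamma_{\ell,\ell'}(s)$ has mean one for each fixed $s$. So, with probability at least $1-M/K$, every member of $\mathcal L_m$ has $\Gamma_{\ell,\ell'}\le K$. By proper weighting, the label vectors with such prefixes contribute at most $\mathsf P\{\Gamma_{\ell,\ell'}(S_{1:m})\le K\}$ to $\mathsf E(\hat Z/Z)$. Thus
$$\mathsf P(\hat Z/Z>t)\le M/K+t^{-1}\mathsf P\{\Gamma_{\ell,\ell'}(S_{1:m})\le K\}.\tag{5}$$

For $p\ge2$, take $\lambda=2/\{\tau(4-\tau)\}$, $m=\lfloor n^\lambda\rfloor$, $\ell=\lceil m^\tau\rceil$ and $\ell'=n$. Note that $\lambda>1/2$ and $\tau\lambda<1$. By (2),
$$L^{-2}\log\Gamma_{\ell,n}(S_{1:m})\to\kappa\{(2-\tau)^2\lambda^2-(2\lambda-1)^2\}=\kappa\frac{(2-\tau)^2}{\tau(4-\tau)}$$
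in probability. Inequality (5) gives the claim.

For $p=1$, fix an integer $J\ge4\kappa/c_0$, and put $m_0=0$ and $m_j=\lceil n^{j/J}\rceil$ for $1\le j\le J$. Theorem 1 and the identity $y^2+(2x-y)^2-2x^2=2(y-x)^2$ give
$$A(m_j,m_{j+1})-A(m_j,m_j)\le2\kappa J^{-2}L^2+o_{\mathsf P}(L^2).$$
By Lemma 2,
$$\sum_{j=0}^{J-1}\log\Gamma_{m_j,m_{j+1}}(S_{1:m_j})\ge A(0,n)-2\kappa J^{-1}L^2-o_{\mathsf P}(L^2).$$
With probability tending to one, some summand therefore exceeds $c_0L^2/(3J)$. The argument for (5) applies to the maximum of these $J$ ratios, with $JM$ in place of $M$. So $c_1=c_0/(4J)$ works. ∎

The bound for $\tau=1$ is attained by a standard algorithm. The *resampled filter* starts with $M$ empty label vectors and $\hat Z_0=1$. At step $i$ it computes $\mathsf p(X_i\mid X_{1:i-1},s)$ for each current particle $s$, and multiplies $\hat Z_{i-1}$ by their average to get $\hat Z_i$. It then draws $M$ parents independently in proportion to these numbers, and extends each with a label from $\mathsf p(s_i\mid X_{1:i},s)$. The output is $\hat Z=\hat Z_n$. This is the sampler of Section 3.1 with $R=\infty$ and multinomial resampling.

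**Theorem 5.** *If $p\ge2$, the resampled filter has cutoff $\kappa/3$.*

*Proof.* We combine truncation with the usual martingale decomposition of a particle filter (Del Moral, 2004). Condition on the data. Let $\pi_i$ be the law of $S_{1:i}$ given $X_{1:i}$. Put $z_i=\hat Z_i/\mathsf p(X_{1:i})$, and let $\hat\pi_i$ be $z_i$ times the empirical measure of the particles after step $i$. By construction,
$$\mathsf E\{\hat\pi_i(\varphi)\mid\text{steps before }i\}=\hat\pi_{i-1}(Q_i\varphi),\qquad Q_i\varphi(s)=\sum_{s_i}\varphi(s,s_i)\frac{\pi_i(s,s_i)}{\pi_{i-1}(s)}.$$
Hence $\mathsf E\hat\pi_i=\pi_i$. The filter is thus a one-pass scheme with horizon $1$, and Theorem 4 gives failure below $\kappa/3$.

For success, let $\mathcal S$ be the set of $s_{1:n}$ with $\Gamma_{i,n}(s_{1:i})\le K$ for all $1\le i\le n$. Define
$$\varphi_i(s)=\pi_n\{s'\in\mathcal S:s'_{1:i}=s\}/\pi_i(s).$$
Then $0\le\varphi_i\le K$, $\pi_i(\varphi_i)\le1$ and $Q_i\varphi_i=\varphi_{i-1}$ for $i\ge1$. So $\hat\pi_i(\varphi_i)$ is a martingale that starts at $\pi_n(\mathcal S)$ and ends at $\hat\pi_n(\mathcal S)$.

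Given the earlier steps, $z_i$ is fixed. The $i$th increment is $z_i$ times a centered average of $M$ independent variables with values in $[0,K]$ and a common mean $y_i$. By Cauchy–Schwarz, its expected absolute value is at most
$$\mathsf E\bigl\{z_i\sqrt{Ky_i/M}\bigr\}\le\sqrt{K/M}\,\{\mathsf Ez_i\cdot\mathsf E(z_iy_i)\}^{1/2}\le\sqrt{K/M}.$$
Summing over $i$ and averaging over the data gives
$$\mathsf E|\hat Z/Z-1|\le n\sqrt{K/M}+2\,\mathsf P\Bigl\{\max_i\Gamma_{i,n}(S_{1:i})>K\Bigr\}.$$
The function $\lambda^2-(2\lambda-1)_+^2$ has maximum $1/3$ on $[0,1]$. By (2), the choice $\log K=(\kappa/3+\varepsilon/2)L^2$ sends both terms to zero when $\log M\ge(\kappa/3+\varepsilon)L^2$. ∎

The maximum occurs at $\lambda=2/3$. So the filter's bottleneck comes after about $n^{2/3}$ observations, when it has seen only a vanishing fraction of the sample.

### 3.3 The importance density for location and scale

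The denominator of the Bayes factor $B$ is
$$f_{H_1}(x)=\int\mathsf p(x\mid\mu,\Sigma)\,\pi_L(d\mu,d\Sigma),\qquad\pi_L(\mu,\Sigma)\propto(\det\Sigma)^{-(p+1)/2}.$$
Here $\mathsf p(\cdot\mid\mu,\Sigma)$ is the density of $(\mu+\sigma X_i)_{i\le n}$, with $\Sigma=\sigma\sigma^\top$.

Tokdar and Martin draw $(\mu,\Sigma)$ from an importance density $f_{\rm imp}$. They run one sequential imputation on the standardized data and multiply its weight, expressed on the original scale, by $\pi_L/f_{\rm imp}$. Let $\hat f_{H_1}$ be the average of $M$ such weights. The numerator of $B$ is explicit, so $\hat B/B=f_{H_1}/\hat f_{H_1}$.

With $\bar x$ and $\hat\Sigma$ the sample mean and covariance, their importance density is given by
$$\Phi\sim\mathsf W(\nu,\hat\Sigma),\qquad\Sigma\mid\Phi\sim\mathsf{IW}(\nu,\Phi),\qquad\mu\mid\Sigma\sim\mathsf t_\nu(\bar x,\rho\Sigma/n).\tag{6}$$
Their default values are $\nu=\max(p+1,n-p\sqrt n)$ and $\rho=\sqrt n$.

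**Theorem 6.** *Let $R$ be arbitrary and let $\varepsilon>0$.*

*(i) Suppose the data come from the alternative, with any location and scale. For every $f_{\rm imp}$, even one that depends on the whole sample, $\hat f_{H_1}$ fails when $\log M\le(\kappa-\varepsilon)L^2$ if $p\ge2$, and when $\log M\le(c_0-\varepsilon)L^2$ if $p=1$. With $\nu=p+1$ and $\rho=n$ in (6), it succeeds when $\log M\ge(\kappa+\varepsilon)L^2$.*

*(ii) Suppose $\omega_2\ge(p+2)/2$ and the default values are used in (6). If the data come from the alternative, or from any nonsingular normal distribution, then*
$$\hat f_{H_1}/f_{H_1}=O_{\mathsf P}\bigl(L\sqrt{\log(nM)/n}\bigr).$$

The recommended choice $\omega_2=(p+1)/2+\alpha^{(p+1)/2}$ satisfies the condition in (ii) for all $\alpha\ge1$. The default estimator then fails whenever $\log M=o(n/L^2)$. The reason is that the default density shrinks with the number of observations, whereas the alternative learns about $\Sigma$ only through the $O(\log n)$ clusters.

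With polynomially many draws, (ii) inflates the Bayes factor by a factor of order at least $\sqrt n/L^{3/2}$. This covers $\alpha=1$, the value in the null simulation of Tokdar and Martin (2011, Section 5.2). Under the default tuning, growth of the estimated Bayes factor is therefore not by itself evidence that the exact one grows.

## 4 Concluding remarks

For $p\ge2$ and data from the alternative, neither Rao–Blackwellization nor a better importance density for location and scale moves the cutoff $\kappa$. With location and scale given, resampling moves it to $\kappa/3$, and no one-pass scheme without look-ahead goes further. Looking ahead to observation $m^\tau$ before fixing label $m$ still leaves a superpolynomial cost for every $\tau<2$. Samplers that revise labels, or that reorder the observations using their values, are not covered by these bounds.

The results are asymptotic, with $p$ and $\alpha$ fixed. They concern the relative accuracy of the Bayes factor and do not imply that a particular reported test decision is wrong. They count particles, and do not charge for the fixed-dimensional integrals needed when $R=\infty$.

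For $p=1$ we have not found the constants. The bound used below for the confounding determinant is then of the same exponential order as the main term, so the constants may differ from $\kappa$ and $\kappa/3$.

## Appendix

## A Proofs

Constants $c,C>0$ may change from line to line, and depend only on $p,\alpha,\omega_1,\omega_2$ unless indicated. We first record some properties of a typical $G$.

The vectors $\xi_h=(\beta_h,\theta_h)\in\mathbb R^d$ are independent with a common density $\varpi$. For $\xi=(\beta,u,v)$ put
$$b(\xi)=\frac{\exp\{u^\top(I_p-v)^{-1}u\}}{\min\{\beta,\,1-\beta,\,\lambda_{\min}(v),\,\lambda_{\min}(I_p-v)\}}\ge2 .$$
The quadratic form is $\chi^2_p$ distributed. Each of $\beta$, $1-\beta$, $\det V$ and $\det(I_p-V)$ has a finite negative moment. So $\mathsf E\,b(\xi_1)^c<\infty$ for some $c$. By Borel–Cantelli and the strong law, almost surely,
$$b(\xi_h)\le h^C\text{ for large }h,\qquad\log q_h=-h/\alpha+o(h),\qquad\log r_h=-h/\alpha+o(h).\tag{7}$$

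Let $\phi_*(x)\propto e^{-3|x|^2/4}$ be a probability density, and put $\|f\|^2=\int f^2/\phi_*$. Write $d_H$ for the Hellinger distance. Since $v<I_p$,
$$\phi_\theta(x)^2\le(\det v)^{-1}e^{-|x-u|^2},\qquad|\nabla_\theta\log\phi_\theta(x)|\le C\lambda_{\min}(v)^{-2}(1+|x-u|^2).$$
From these bounds and the formula for $\varpi$, if $b=b(\xi)$ and $|\xi'-\xi|\le b^{-C}$, then
$$b^{-C}\le\varpi(\xi')\le b^C,\qquad\|\phi_{\theta'}\|\le b^C,\qquad\|\phi_{\theta'}-\phi_\theta\|+d_H(\phi_{\theta'},\phi_\theta)\le b^C|\theta'-\theta|.\tag{8}$$
Almost surely some $V_h$ exceeds $\frac34I_p$. Together with (7) and (8), this shows that almost surely
$$\|f_G\|<\infty,\qquad f_G\ge c(G)\phi_*\quad\text{for some }c(G)>0.\tag{9}$$

### Proof of Theorem 1

We first take $\ell=n$ and $m=n^{\lambda+o(1)}$ with $\lambda\in[0,1]$, treating $m=0$ as $\lambda=0$. Put
$$\delta_h=\min\{n^{-1/2}e^{h/\alpha},\;n^{-\lambda/2}e^{h/(2\alpha)},\;1\}.$$
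This sequence is nondecreasing, and
$$d\sum_h\log\frac1{\delta_h}=\frac{\alpha dL^2}2\int_0^\infty\max(1-2t,\lambda-t,0)\,dt+O(L)=\kappa\{1+(2\lambda-1)_+^2\}L^2+O(L).\tag{10}$$
Fix a small $\eta>0$.

*Upper bound, for all $p$.* Fix $G$ satisfying (7) and (9). Let $k=\lceil\alpha\{\max(\lambda,\frac12)+\eta\}L\rceil$ and $\epsilon_h=n^{-\eta}\delta_h$. For any $G'$ write
$$f_{G'}=\sum_{h\le k}q'_h\phi_{\theta'_h}+r'_k\tilde f'.$$
Under the prior, $\tilde f'$ is independent of $\xi'_{1:k}$ and has the law of $f_{G'}$.

Let $\mathcal N$ be the set of $G'$ such that $|\xi'_h-\xi_h|_\infty\le\epsilon_h$ for all $h\le k$, and $\|\tilde f'\|$ is at most its prior median. By (7) and (8), for large $n$ its prior probability is at least $\frac12\prod_{h\le k}L^{-C}\epsilon_h^d$.

Since $\epsilon_h$ is nondecreasing, on $\mathcal N$ we have $|q'_h/q_h-1|\le L^C\epsilon_h$ for $h\le k$, and $r'_k\le2r_k$. Hence, uniformly on $\mathcal N$,
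$$\|f_{G'}-f_G\|\le L^C\sum_{h\le k}q_h\epsilon_h+\sum_{h>k}q_hh^C+Cr_k\le n^{-1/2-\eta+o(1)}.$$
By (9), $n\,d_H^2(f_G,f_{G'})\le n\|f_{G'}-f_G\|^2/c(G)\to0$. For one labeled pair $(H_i,X_i)$, the squared Hellinger distance between the two laws is at most
$$L^C\sum_{h\le k}q_h\epsilon_h^2+3r_k\le n^{-\lambda-\eta+o(1)}.$$

So the laws of $(X_{1:n},H_{1:m})$ given $G$ and given $G'$ are within $o(1)$ in total variation, uniformly on $\mathcal N$. The same holds for the prior average of the latter laws over $\mathcal N$. With probability tending to one, the averaged density is therefore at least half the density given $G$. On that event,
$$A(m,n)\le\log\frac{2}{\mathsf P(G'\in\mathcal N)}\le d\sum_h\log\frac1{\delta_h}+C\eta L^2.$$
Use (10) and let $\eta\downarrow0$.

*A principle for lower bounds.* Let $E$ be an event concerning $G$ and the observations $(X_{1:n},H_{1:m})$. Suppose that, for each fixed value of the observations, the set of $G$ satisfying $E$ has prior probability at most $e^{-y}$. The joint law has density $e^{A(m,n)}$ relative to the product of its marginals. Hence
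$$\mathsf P\{A(m,n)\le y-L\}\le\mathsf P(E^c)+1/n.\tag{11}$$

*Lower bound, for $p\ge2$ or $\lambda=1$.* Now put
$$k=\lfloor\alpha\min(1-\lambda,\tfrac12)L\rfloor,\qquad k'=\lfloor\alpha(\lambda-\eta)L\rfloor.$$
We use sample moments for the components $h\le k$, and labels for $k<h\le k'$. Either range may be empty. When $\lambda=1$ the moments are not needed, and the argument is valid for $p=1$ too.

For a multi-index $j$, let $T_j(\theta)=\int x^j\phi_\theta(x)\,dx$. This is a polynomial with integer coefficients and degree at most $|j|$ in the $d-1$ coordinates of $\theta$. Put $N=\lceil k^{1/p}\rceil$. Consider the matrix with rows indexed by $j\in\{0,\dots,3N-1\}^p$, whose $dk$ columns are $T_j(\theta_h)$ and its first partial derivatives, for $h\le k$.

At $v=0$, the polynomial $T_j$ equals $u^j$. Its derivative in $v_{ab}$ there equals $\partial_a\partial_bu^j$, halved when $a=b$. Evaluate the matrix at $v_h=0$ and at distinct points $u_h\in\{1,\dots,N\}^p$. Up to those factors, its columns then record the derivatives of order at most two of each monomial at these points. They are linearly independent, by tensor product Hermite interpolation.

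We may therefore fix a set $\mathcal J$ of $dk$ rows whose determinant $D(\theta_1,\dots,\theta_k)$ is a nonzero polynomial with integer coefficients. Its degree in each $\theta_h$ is at most $3pdN$. By Lemma 8, with probability tending to one,
$$|D|\ge\exp(-Ck^{1+1/p})=\exp\{-o(L^2)\}.$$

Define $F=(\sum_{h\le k}q_hT_j(\theta_h))_{j\in\mathcal J}$. As a function of $\xi_{1:k}$, it has absolute Jacobian
$$|D|\prod_{h\le k}r_{h-1}q_h^{d-1}\ge|D|\prod_{h\le k}q_h^d.\tag{12}$$
In the coordinates $(q_h,\theta_h)_{h\le k}$, which determine $\xi_{1:k}$, its components are polynomials of degree at most $3pN$. By Bézout's theorem, each value of $F$ has at most $(3pN)^{dk}$ preimages with nonzero Jacobian.

Write $f_G=\sum_{h\le k}q_h\phi_{\theta_h}+r_k\tilde f$. From the first $m$ pairs, estimate $\beta_h$ by $\#\{H_i=h\}/\#\{H_i\ge h\}$. Estimate $\theta_h$ by the sample mean and covariance of the observations labeled $h$. Call the result $\hat\xi_h$, defined arbitrarily if there are no such observations. Let $E$ be the event on which:

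- (a) $|D|\ge e^{-\eta L^2}$, and $\varpi(\xi_h)\le n^\eta$ and $q_h\ge n^{-\eta}e^{-h/\alpha}$ for $h\le\max(k,k')$;
- (b) $|\int x^j\tilde f|\le\sqrt n$ and $|n^{-1}\sum_iX_i^j-\int x^jf_G|\le n^{\eta-1/2}$ for $j\in\mathcal J$;
- (c) $|\hat\xi_h-\xi_h|_\infty\le n^\eta\delta_h$ for $k<h\le k'$.

We check that $\mathsf P(E)\to1$. Part (a) follows from the bound on $D$, (7) and (8).

For (b), both $f_G$ and $\tilde f$ have prior mean $\mathsf N(0,I_p)$. Under that law the second moment of $x^j$ is at most $(2|j|)^{|j|}=n^{o(1)}$, because $|j|=O(L^{1/2})$. Apply Chebyshev's inequality to the $O(L)$ indices.

For (c), condition on $G$. In this range $mq_h=n^{o(1)}\delta_h^{-2}\ge n^{\eta/2}$ for large $n$. So each count used in $\hat\xi_h$ exceeds half its mean, except with probability $O(n^{-\eta/2})$. Given the number of observations on which it is based, each estimate has mean squared error at most $C$ divided by that number. Chebyshev's inequality and a union bound give (c).

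Now fix the observations and $(\xi_h)_{h>k}$, which determines $\tilde f$. Rounding $r_k$ to a multiple of $1/n$ shows that (b) confines $F$ to $n+1$ fixed cubes of side $4n^{\eta-1/2}$. By the area formula, (12) and (a), the admissible $\xi_{1:k}$ have prior probability at most
$$n^{\eta k}\,(3pN)^{dk}\,(n+1)\,(4n^{\eta-1/2})^{dk}\,e^{\eta L^2}\prod_{h\le k}(n^\eta e^{h/\alpha})^d\le e^{C\eta L^2}\prod_{h\le k}\delta_h^d .$$
By (a) and (c), integrating over each $\xi_h$ with $k<h\le k'$ contributes a further factor of at most $n^\eta(2n^\eta\delta_h)^d$. The indices $h>\max(k,k')$ contribute at most $C\eta L^2$ to (10). So (11) applies with $y=d\sum_h\log(1/\delta_h)-C\eta L^2$. Let $\eta\downarrow0$.

*Lower bound on $A(0,n)$, for $p=1$.* Let $k=\lfloor\zeta L\rfloor$ with $\zeta>0$ small. For $0\le j<k$ put $\psi_j=\mathrm{He}_{2j}/(2j-1)!!$, where $\mathrm{He}$ denotes the probabilists' Hermite polynomials. Then
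$$\int\psi_j\phi_{(0,v)}=(v-1)^j,\qquad\int\psi_j^2\,d\mathsf N(0,1)=\frac{(2j)!!}{(2j-1)!!}\le2j+1.$$
The polynomial $D=\det(\int\psi_j\phi_{\theta_h})_{j,h}$ has degree at most $2k$ in each $\theta_h$. Its terms free of the $u_h$ form a Vandermonde determinant in the $v_h$, so it has a coefficient of modulus one.

Let $E$ require that $|D|\ge e^{-Ck^2}$ and $r_k\ge e^{-2k/\alpha}$. Let it also require (b), with $\psi_j$ in place of $x^j$ and $\eta=1/4$. By Lemma 8, (7) and Chebyshev's inequality, $\mathsf P(E)\to1$.

Hold everything fixed except $\beta_{1:k}$. On $E$, the map $\beta_{1:k}\mapsto(\sum_{h\le k}q_h\int\psi_j\phi_{\theta_h})_j$ is injective, with absolute Jacobian $|D|\prod_hr_{h-1}\ge e^{-Ck^2}$. The density of $\beta_{1:k}$ is $\alpha^kr_k^{\alpha-1}\le e^{Ck}$. The covering by cubes now bounds the prior probability by $(n+1)(4n^{-1/4})^ke^{Ck^2}$, where $C$ does not depend on $\zeta$. For small $\zeta$ this is at most $e^{-\zeta L^2/8}$ for large $n$, and (11) applies.

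*Uniformity.* If $m\le m'$ and $\ell\le\ell'$, then $\exp\{A(m,\ell)-A(m',\ell')\}$ is a conditional likelihood ratio, with mean at most one. By Markov's inequality and a union bound, with probability tending to one,
$$A(m,\ell)\le A(m',\ell')+5L$$
for all such pairs simultaneously. Round $m$ and $\ell$ down and up to the grid $\{0\}\cup\{\lceil n^{j/J}\rceil:1\le j\le J\}$. At each of the finitely many grid pairs with $\ell>0$, apply the preceding bounds with $\ell$ in place of $n$; also $A(0,0)=0$. Rounding changes $a(m,\ell)$ by at most $CL^2/J$ for large $n$. Let $J\to\infty$. ∎

### Proof of Theorem 6

Write $\Pi(\cdot\mid x)$ for the posterior under the alternative with prior $\pi_L$.

(i) The normalized weight of a draw is
$$W_{\rm tot}=\frac{\Pi(\mu,\Sigma\mid x)}{f_{\rm imp}(\mu,\Sigma)}\,W,$$
where $W$ is the ratio in the proof of Theorem 3, computed from the standardized data. Given $x$ and $(\mu,\Sigma)$, $W$ has mean one under the proposal. Truncating on $W$ alone, as in (4), gives
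$$\mathsf P(\hat f_{H_1}/f_{H_1}>t\mid x)\le M/K+t^{-1}\Pi(W\le K\mid x).$$
The last probability is an affine invariant function of $x$. By Lemma 9 its expectation is $\mathsf P(W^\circ\le K)$. Failure follows as in Theorem 3.

The density (6) is affine equivariant. By Lemma 9 and the second part of (4), success will follow if $\log W_{\rm tot}\le(\kappa+o_{\mathsf P}(1))L^2$ at the true latent variables and $(\mu,\Sigma)=(0,I_p)$. There $W_{\rm tot}=(\pi_L/f_{\rm imp})\,w/f_{H_1}$.

With $\nu=p+1$ and $\rho=n$, the factor $\pi_L/f_{\rm imp}$ is $O_{\mathsf P}(1)$, because $(\bar x,\hat\Sigma)$ converges to the mean and nonsingular covariance of $f_G$. Lemma 7 controls $w$.

To bound $f_{H_1}$ from below, repeat the upper bound in Theorem 1 with $m=0$, averaging also over $(\mu,\sigma)$ within $1/n$ of $(0,I_p)$. This set has prior mass at least $n^{-C}$. Such an affine map moves $f_G$ by at most $\sum_hq_hb(\xi_h)^Cn^{-2}=o(1/n)$ in squared Hellinger distance, and it preserves $d_H(f_G,f_{G'})$. Hence
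$$f_{H_1}\ge e^{-(\kappa+o_{\mathsf P}(1))L^2}\prod_if_G(X_i),$$
as required.

(ii) Under (6), $\det\Sigma/\det\hat\Sigma$ is a product of $p$ ratios of independent chi-square variables. Both variables in the $j$th ratio have $\nu-j+1$ degrees of freedom. Let $\delta=C\sqrt{\log(nM)/n}$ with $C$ large. We may assume $\delta\le1$, since $\hat f_{H_1}/f_{H_1}$ has mean one. By the Chernoff bound, with probability tending to one all $M$ draws lie in
$$\mathcal W=\{(\mu,\Sigma):|\log\det\Sigma-\log\det\hat\Sigma|\le\delta\}.$$
The draws in $\mathcal W$ contribute $\Pi(\mathcal W\mid x)$ to the conditional mean of $\hat f_{H_1}/f_{H_1}$. It therefore suffices to show that $\Pi(\mathcal W\mid x)=O_{\mathsf P}(L\delta)$.

Given $(\mu,\Sigma)$, the mean $y$ and covariance $Y$ of a cluster have density
$$C\,\frac{(\det Y)^{\omega_1-(p+1)/2}\{\det(\Sigma-Y)\}^{\omega_2-(p+2)/2}}{(\det\Sigma)^{\omega_1+\omega_2-(p+1)/2}}\exp\bigl\{-\tfrac12(y-\mu)^\top(\Sigma-Y)^{-1}(y-\mu)\bigr\}$$
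on $0<Y<\Sigma$. Because $\omega_2\ge(p+2)/2$, replacing $\Sigma$ by $e^t\Sigma$ with $t\ge0$ multiplies this density by at least $e^{-Ct}$. The prior $\pi_L$ is invariant under this dilation. If $\Lambda$ denotes the number of clusters and $\mathcal W_t$ the dilated set, then
$$\Pi(\mathcal W_t\mid x)\ge e^{-Ctk}\,\Pi(\mathcal W,\Lambda\le k\mid x).$$
The sets $\mathcal W_{3j\delta}$, for integers $0\le j\le1/(k\delta)$, are disjoint. Summing over them gives $\Pi(\mathcal W,\Lambda\le k\mid x)\le Ck\delta$.

Take $k$ as in (1). By Lemma 9, $\mathsf E\,\Pi(\Lambda>k\mid X_{1:n})\le n^{-\alpha-1}$ under the alternative. This proves the claim in that case.

Under the alternative, the event $\Lambda=1$ has probability $\prod_{i<n}i/(i+\alpha)\ge cn^{-\alpha}$. Given this event and the parameter of the single cluster, the data are a normal sample. The function $x\mapsto\Pi(\Lambda>k\mid x)$ is nonnegative and affine invariant. Its mean under any normal law is therefore at most $C/n$, which completes the proof. ∎

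**Lemma 7.** *Evaluate the weight (3) at the labels and candidates that generated the data. Then, for every $p\ge1$ and uniformly in $R$,*
$$\log w=\sum_{i=1}^n\log f_G(X_i)+O_{\mathsf P}(L\log L).$$

*Proof.* For finite $R$, attach to each atom $h$ a row of candidates, consisting of $V_h$ in a random position and $R-1$ independent draws. List the rows in order of appearance to obtain $V^\star$. For $R=\infty$ there are no rows. Let $\mathcal H_i$ be generated by $X_{1:i}$, $S_{1:i}$ and the rows of the clusters seen by time $i$.

A new cluster has predictive law $\mathsf N(0,I_p)$ whatever its row may be. So the factor for $X_{i+1}$ in (3) is its conditional density given $\mathcal H_i$. Given $\mathcal H_i$ and $G$, its conditional density is $f_G$. Consequently, for any $\mathcal H_i$-measurable densities $g_i$,
$$\mathsf E\,\frac w{\prod_if_G(X_i)}\le1,\qquad\mathsf E\,\frac{\prod_ig_{i-1}(X_i)}w\le1 .$$
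By Markov's inequality, it suffices to construct $g_i$ from $(X_{1:i},S_{1:i})$ so that
$$\sum_{i<n}\log\{f_G(X_{i+1})/g_i(X_{i+1})\}\le O_{\mathsf P}(L\log L).\tag{13}$$

For a cluster of size $j\ge1$, let $\hat\theta$ be its sample mean and covariance, the latter with divisor $j$. Put $\hat\phi=\phi_{\hat\theta}$ if this density exists and has norm at most $j$. Otherwise put $\hat\phi=0$. If the cluster comes from an atom $\xi$ with $b=b(\xi)$, we claim that
$$\mathsf E\|\hat\phi-\phi_\theta\|^2\le b^C/j .$$
The error is always at most $j+b^C$, which settles the case $j<b^C$. For larger $j$, use (8) on the event $|\hat\theta-\theta|\le b^{-C}$. Its complement has probability at most $b^{C'}j^{-3}$, because $\mathsf E|\hat\theta-\theta|^6\le Cj^{-3}$. On the complement the squared error is at most $4j^2$. This proves the claim.

Let $n_h$ count the first $i$ observations with label $h$, and put $\hat f_i=\sum_h(n_h/i)\hat\phi_h$. This estimator depends on the labels only through $S_{1:i}$. We have
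$$\hat f_i-f_G=\sum_h\frac{n_h}i(\hat\phi_h-\phi_{\theta_h})+\sum_h\Bigl(\frac{n_h}i-q_h\Bigr)\phi_{\theta_h}.$$
By Minkowski's inequality and (7),
$$\mathsf E\bigl(\|\hat f_i-f_G\|^2\mid G\bigr)^{1/2}\le i^{-1/2}\sum_h\sqrt{q_h}\,b(\xi_h)^C=C(G)\,i^{-1/2},$$
with $C(G)<\infty$ almost surely.

Put $e_i=1/\log\log(i+20)$. The densities of finite norm that are at least $e_i\phi_*$ form a nonempty closed convex set in the Hilbert space with norm $\|\cdot\|$. Let $g_i$ be the projection of $\hat f_i$ onto this set, and let $g_0=\phi_*$. By (9), the set contains $f_G$ for all $i\ge i_0(G)$. For such $i$,
$$\int f_G\log\frac{f_G}{g_i}\le\int\frac{(f_G-g_i)^2}{g_i}\le e_i^{-1}\|g_i-f_G\|^2\le e_i^{-1}\|\hat f_i-f_G\|^2.$$

Let $Y$ be the part of the sum in (13) with $i\ge i_0(G)$. Then $\mathsf E(Y\mid G)\le C(G)L\log L$. Also $\mathsf E(e^{-Y}\mid G)\le1$, so $\mathsf E(Y_+\mid G)\le\mathsf E(Y\mid G)+1$. The remaining terms are finite and do not depend on $n$. This proves (13). ∎

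The use of moment maps and their Jacobians in Theorem 1 is in the spirit of the algebraic identifiability results of Améndola, Ranestad and Sturmfels (2018). The next lemma makes it quantitative as the number of components grows.

**Lemma 8.** *Let $D$ be a polynomial in $\xi_1,\dots,\xi_k$, of degree at most $\Delta\ge1$ in each $\xi_h$, with some coefficient of modulus at least one. Then $\mathsf P(|D|<e^{-Ck\Delta})\le e^{-k}$.*

*Proof.* We use the Remez inequality of Brudnyi and Ganzburg (1973). If $Q$ is a polynomial on $\mathbb R^d$ of degree at most $\Delta$, $\mathcal K$ is a convex body, and $\mathcal E\subset\mathcal K$ has positive volume, then
$$\sup_{\mathcal K}|Q|\le\{4d\,\mathrm{vol}(\mathcal K)/\mathrm{vol}(\mathcal E)\}^\Delta\sup_{\mathcal E}|Q|.$$

Suppose $Q$ has a coefficient of modulus at least one. Markov's bound on polynomial coefficients, applied in each variable, gives $\sup_{[-1,1]^d}|Q|\ge C^{-\Delta}$. Take $\mathcal K=[-1-t,1+t]^d$ with $t\ge0$. The part of $\mathcal K$ where $|Q|<e^{-t\Delta}$ then has volume at most $C(1+t)^de^{-t}$.

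Each of the events $\xi_1\notin\mathcal K$ and $\varpi(\xi_1)>e^{t/2}$ forces $b(\xi_1)>e^{ct}$. Since $b(\xi_1)$ has a finite positive moment,
$$\mathsf P\{|Q(\xi_1)|<e^{-t\Delta}\}\le Ce^{-ct}.\tag{14}$$

Choose a monomial $\xi_1^{j_1}\cdots\xi_k^{j_k}$ whose coefficient in $D$ has modulus at least one. Let $D_h(\xi_1,\dots,\xi_h)$ be the coefficient of $\xi_{h+1}^{j_{h+1}}\cdots\xi_k^{j_k}$ in $D$. Then $|D_0|\ge1$ and $D_k=D$. Moreover, $D_{h-1}$ is a coefficient of $D_h$ viewed as a polynomial in $\xi_h$.

By (14), each $D_h$ is almost surely nonzero, and $\Delta^{-1}\log_+|D_{h-1}/D_h|$ has conditional tail at most $Ce^{-ct}$ given $\xi_{1:h-1}$. A Chernoff bound for the sum of these $k$ variables finishes the proof. ∎

The last lemma is the classical matching property of right Haar priors (see Eaton, 1989). We include its short proof.

Write an affine map as $gx=\mu+\Omega x$, and put $|g|=|\det\Omega|$ and $\pi(dg)=|g|^{-p}\,d\mu\,d\Omega$. Up to a constant, $\pi$ induces $\pi_L$ on $(\mu,\Omega\Omega^\top)$. Since $\Psi$ is rotation invariant (Tokdar and Martin, 2011, Lemma 5), the model and the law of the weights depend on $\Omega$ only through $\Omega\Omega^\top$. We may therefore regard $\Pi(\cdot\mid x)$ as a posterior for $g$. It is proper for almost every $x$ when $n\ge p+1$, by their Theorem 3.

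**Lemma 9.** *Let $n\ge p+1$, let $X=X_{1:n}$ have its law under $\mathsf P$, and draw $g$ from $\Pi(\cdot\mid X)$. Then $g^{-1}X$ has the same law as $X$.*

*Proof.* Let $\bar f(x)=\int|g|^{-n}\mathsf p(g^{-1}x)\,\pi(dg)$. Left translation by $g$ multiplies $\pi$ by $|g|$, so $\bar f(gy)=|g|^{1-n}\bar f(y)$. For $\varphi\ge0$, the substitution $x=gy$ gives
$$\mathsf E\,\varphi(g^{-1}X)=\int\frac{\varphi(y)\,\mathsf p(y)}{\bar f(y)}\Bigl\{\int\mathsf p(gy)\,|g|^{n-1}\,\pi(dg)\Bigr\}\,dy .$$
Inversion carries $\pi(dg)$ to $|g|^{-1}\pi(dg)$. So the inner integral equals $\bar f(y)$. ∎

## References

Améndola, C., K. Ranestad, and B. Sturmfels (2018). Algebraic identifiability of Gaussian mixtures. *Int. Math. Res. Not.* 2018, 6556–6580.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Basu, S. and S. Chib (2003). Marginal likelihood and Bayes factors for Dirichlet process mixture models. *J. Amer. Statist. Assoc.* 98, 224–235.

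Berger, J. O. and A. Guglielmi (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *J. Amer. Statist. Assoc.* 96, 174–184.

Bezáková, I., A. Sinclair, D. Štefankovič, and E. Vigoda (2012). Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica* 64, 606–620.

Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Carvalho, C. M., H. F. Lopes, N. G. Polson, and M. A. Taddy (2010). Particle learning for general mixtures. *Bayesian Anal.* 5, 709–740.

Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chopin, N., A. Iacobucci, J.-M. Marin, K. Mengersen, C. P. Robert, R. Ryder, and C. Schäfer (2010). On particle learning. arXiv:1006.0554.

Clarke, B. S. and A. R. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 453–471.

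Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Fearnhead, P. (2004). Particle filters for mixture models with an unknown number of components. *Stat. Comput.* 14, 11–21.

Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Griffin, J. E. (2017). Sequential Monte Carlo methods for mixtures with normalized random measures with independent increments priors. *Stat. Comput.* 27, 131–145.

Hairault, A., C. P. Robert, and J. Rousseau (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Kong, A., J. S. Liu, and W. H. Wong (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* 89, 278–288.

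Lin, M., R. Chen, and J. S. Liu (2013). Lookahead strategies for sequential Monte Carlo. *Statist. Sci.* 28, 69–94.

Liu, J. S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.* 24, 911–930.

MacEachern, S. N., M. Clyde, and J. S. Liu (1999). Sequential importance sampling for nonparametric Bayes models: the next generation. *Canad. J. Statist.* 27, 251–267.

Tokdar, S. T. and R. Martin (2011). Bayesian test of normality versus a Dirichlet process mixture alternative. arXiv:1108.2883 (revised version).
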